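# Exact Generalization Error of Graph Convolutional Networks in the Mean-field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the training risk, the test risk and hence the generalization error of an infinitely wide, nonlinear, one-hidden-layer graph convolutional network trained by KL-regularized empirical risk minimization. Earlier results for this model are bounds. We let the number of graph samples and the inverse temperature grow in proportion to the feature dimension, so that the network can both learn features and overfit. The node features are Gaussian, and the graphs have bounded degree and a size that diverges at any rate. For every Lipschitz activation and every temperature, both risks converge to values given by a dimension-free convex problem. The graphs and the filter enter through one power series, which acts as the mixture of a spherical spin glass. The same limits hold for finite networks whose width diverges at any rate. As consequences we obtain a finite-dimensional formula for Tanh networks at high temperature and an exact threshold between memorization and learning.

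## 1 Introduction

Graph neural networks (GNNs) are a standard tool for predicting properties of graphs, and they often have far more parameters than training samples. Their generalization error, the difference between the risk on new graphs and the risk on the training graphs, is usually studied through upper bounds.

Aminian et al. (2024) obtained a bound that survives at infinite width. They describe a one-hidden-layer GNN by the distribution of its neurons and train it by KL-regularized risk minimization at inverse temperature $\alpha$. With $n$ graph samples, they bound the expected generalization error by $C\alpha/n$. Such a bound does not say how large the test risk is, whether the network learns anything, or which of two graph filters is better. Moreover, aligning a neuron with a fixed direction in $\mathbb R^d$ costs a KL divergence of order $d$, so feature learning needs $\alpha$ of order at least $d$. When $n$ is also of order $d$, the bound does not vanish.

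We solve the model exactly in this regime. The starting point is specific to graphs: the readout sums over many nodes, so the output of a neuron, as a function of its weights, is close to a Gaussian field on the sphere. Our contributions are the following.

- We find the limits of the training and test risks of a mean-field graph convolutional network (GCN), for classification and regression, at every temperature and sample ratio (Theorem 4.6).
- We compute the entropy cost of fitting signal and noise together by a concave variational formula on a space indexed by trees (Proposition 4.4). It holds also under replica symmetry breaking.
- We reduce the formula to finitely many scalar variables for odd activations at high temperature (Corollary 4.8).
- When the filter or the activation removes the linear component, we locate the learning threshold and give the generalization error below it in closed form (Corollary 4.9).

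**Notations:** We write $[r]=\{1,\dots,r\}$, $|\cdot|$ for Euclidean and Hilbert norms, and $\pi_0$ for the uniform law on the unit sphere $\mathbb S^{d-1}$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants $C$ do not depend on $d$.

## 2 Our Model

### 2.1 Preliminaries

**Graph samples and filters:** An input is a pair $\mathbf X=(\mathbf F,\mathbf A)$. Here $\mathbf A$ is the adjacency matrix of a random graph with $N$ nodes, where $N$ may be random, and $\mathbf F\in\mathbb R^{N\times d}$ holds the node features. A graph filter is a matrix $G=G(\mathbf A)\in\mathbb R^{N\times N}$, such as $\mathbf A+I$, one of its normalizations, or the Laplacian.

**Spin glass free energy:** A *mixture* is a series $f(t)=\sum_{k\ge1}f_kt^k$ with $f_k\ge0$ and $f'(1)<\infty$. Its Crisanti–Sommers value is

$$\mathcal P(f)=\inf_\zeta\ \frac12\Big\{\int_0^1\zeta f'\,dt+\int_0^{\hat t}\frac{dt}{\hat\zeta(t)}+\log(1-\hat t)\Big\},\qquad \hat\zeta(t)=\int_t^1\zeta. \tag{1}$$

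The infimum is over distribution functions $\zeta$ on $[0,1]$ with $\zeta(\hat t)=1$ for some $\hat t<1$.

### 2.2 Problem Formulation

**Neuron unit:** For an activation $\sigma$ and $w\in\mathbb S^{d-1}$, the pooled output of a neuron is

$$\phi(w,\mathbf X)=\frac1{\sqrt N}\sum_{j=1}^N\Big(\sigma(G[j,:]\mathbf Fw)-\mathbb E\big[\sigma(G[j,:]\mathbf Fw)\mid\mathbf A\big]\Big).$$

Under our assumptions the centering does not depend on $w$, and it vanishes for odd $\sigma$. For a probability measure $m$ on $\mathcal W=\{\pm1\}\times\mathbb S^{d-1}$, the GCN output is

$$\Psi(m,\mathbf X)=\int a\,\phi(w,\mathbf X)\,m(da,dw).$$

The scale of the outer weights is absorbed into $\sigma$.

**Labels and loss function:** Fix $r$, a finite signed measure $m_*$ on $\mathbb S^{r-1}\subset\mathbb R^r\subset\mathbb R^d$, and $a_*\ge0$. The teacher's score is $U=\int\phi(w,\mathbf X)\,m_*(dw)$. With an independent $Z'\sim\mathcal N(0,1)$, we treat two tasks.

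- *Classification:* $Y=\operatorname{sign}(a_*U+Z')$ and $\ell(\hat y,y)=\log(1+e^{-y\hat y})$.
- *Regression:* $Y=a_*U+Z'$ and $\ell(\hat y,y)=(\hat y-y)^2/2$.

The choice $a_*=0$ gives random labels.

**Risks and generalization error:** Let $\mu$ be the law of $(\mathbf X,Y)$, and $\mu_n$ the empirical measure of $n$ independent samples. Put

$$\mathrm R(m,\mu)=\int\ell(\Psi(m,\mathbf x),y)\,d\mu,\qquad \mathrm{gen}(m)=\mathrm R(m,\mu)-\mathrm R(m,\mu_n).$$

**Gibbs measure:** Let $\pi$ be uniform on $\mathcal W$. As in Aminian et al. (2024), the trained infinite-width network is

$$m^\alpha=\arg\min_m\big\{\mathrm R(m,\mu_n)+\alpha^{-1}\mathrm{KL}(m\|\pi)\big\}.$$

At width $h$, write $m_W$ for the empirical measure of $W\in\mathcal W^h$, and draw $W$ from

$$\mathcal G_h(dW)\propto\exp\{-\alpha h\,\mathrm R(m_W,\mu_n)\}\,\pi^{\otimes h}(dW).$$

This is the stationary law of Langevin dynamics on the hidden weights, combined with Metropolis flips of the signs.

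## 3 Related Works

**Generalization bounds:** Garg et al. (2020), Liao et al. (2021) and Ju et al. (2023) bound the generalization error of GNNs in terms of the width and of degrees or filter norms. Aminian et al. (2023, 2024) remove the width in the mean-field regime. Shang et al. (2026) study the learned features and estimation rates of the mean-field estimator. These works give bounds and rates rather than limits.

**Exact asymptotics:** Duranthon and Zdeborová (2024) compute the test error of a single-layer GCN for node classification by the replica method. Rigorous limits are known for random features (Mei and Montanari, 2022), where the hidden layer is frozen, and for wide networks with quadratic activation (Erba et al., 2025). Barbier et al. (2025) give statistical-physics predictions for Bayes-optimal learning with general activations.

The closest work is that of Montanari and Urbani (2025). They replace the neurons of a two-layer network by Gaussian fields and analyze gradient flow at large width by non-rigorous dynamical mean-field theory. For graph networks we prove that this replacement is exact in the limit, and we solve the equilibrium problem.

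**Techniques:** We use the spherical Parisi formula (Talagrand, 2006; Chen, 2013), the approach of Subag (2024) through bands and orthogonal replicas, and a theorem of Huang and Sellke (2023). Splitting the Parisi measure at its smallest overlap also follows the last two works. Our tree coordinates combine the conditioning of Bolthausen (2014) with the idea of a tree basis for iterative algorithms (Jones and Pesenti, 2024). We also use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015), universality through a free energy as in Montanari and Saeed (2022), and conditioning on a few coordinates as in Raghavendra and Tan (2012).

## 4 The Exact Generalization Error of KL-Regularized Empirical Risk Minimization

Let $l_j=|G[j,:]|$, and let $\varrho_{ij}$ be the cosine of the angle between rows $i$ and $j$ of $G$. Let $\sigma_k(l)$ be the $k$-th coefficient of $\sigma(l\,\cdot)$ in the orthonormal Hermite basis. For standard Gaussian features, $\mathbb E[\phi(w,\mathbf X)\phi(w',\mathbf X)\mid\mathbf A]=\xi_{\mathbf A}(w\cdot w')$, where

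$$\xi_{\mathbf A}(t)=\sum_{k\ge1}t^k\,\frac1N\sum_{i,j}\sigma_k(l_i)\sigma_k(l_j)\varrho_{ij}^k. \tag{2}$$

**Assumption 4.1 (Features and activation).** The entries of $\mathbf F$ are independent standard Gaussians, independent of $\mathbf A$. The activation is Lipschitz.

**Assumption 4.2 (Graphs and filter).** For a constant $D_0$, every row and column of $G$ has at most $D_0$ nonzero entries, each of modulus at most $D_0$. In probability, $N\to\infty$ and $\xi_{\mathbf A}\to\xi$ uniformly on $[-1,1]$, where $\xi(t)=\sum_{k\ge1}\gamma_k^2t^k$ is deterministic.

**Assumption 4.3 (Scaling).** We have $n/d\to\delta$ and $\alpha/d\to\beta$, with $\delta,\beta\in(0,\infty)$. The teacher is normalized by $\iint\xi(w\cdot w')\,dm_*\,dm_*=1$.

**Assumptions Discussion:** Tanh and ReLU are allowed, and $N$ may grow arbitrarily slowly. Given $\mathbf A$, the neuron is an $L$-Lipschitz function of $\mathbf Fw$, with $L=D_0^2\operatorname{Lip}(\sigma)$. Hence $\xi'_{\mathbf A}(1)\le L^2$, and $\xi$ is a mixture. For the filters listed above, each coefficient in (2) is the average of a local function. So Assumption 4.2 holds for growing bounded-degree graphs that converge locally in probability to a fixed limit law. For these data the readout $N^{-1/2}\sum_j$ is the nondegenerate one: outputs vanish under the mean-readout and diverge under the sum-readout.

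We first solve a problem with a single Gaussian field, and then reduce learning to it. Proofs are in App. B.

### 4.1 Entropy Cost via Trees

Let $\Phi(w)=(\gamma_kw^{\otimes k})_{k\ge1}$, so that $\langle\Phi(w),\Phi(w')\rangle=\xi(w\cdot w')$. Set $\theta(m)=\int a\Phi(w)\,dm$ and $\theta_*=\int\Phi\,dm_*$. The latter is a unit vector, and $\theta^\perp$ denotes the part of $\theta$ orthogonal to it. Let $H$ be a centered Gaussian field on $\mathbb S^{d-1}$ with covariance $\xi(w\cdot w')$. Define

$$u(m)=\langle\theta(m),\theta_*\rangle,\quad s(m)=|\theta(m)^\perp|,\quad e(m)=\int\frac{aH(w)}{\sqrt d}\,dm,\quad\kappa(m)=\frac{\mathrm{KL}(m\|\pi)}d.$$

Let $\mathbb T$ be the smallest set containing the labels $1,\dots,r$ and every tuple $(\tau_1,\dots,\tau_j)$, $j\ge0$, of its own elements. Its elements are ordered rooted trees. We identify $\mathbb R^r$ with the label coordinates of $\ell^2(\mathbb T)$. For $x\in\ell^2(\mathbb T)$ with $|x|<1$, set $z(x)_i=0$ for $i\in[r]$, and

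$$z(x)_{(\tau_1,\dots,\tau_j)}=\sqrt{j+1}\,\gamma_{j+1}\,x_{\tau_1}\cdots x_{\tau_j},\qquad\mathcal E(x)=\langle x,z(x)\rangle.$$

Then $\langle z(x),z(x')\rangle=\xi'(x\cdot x')$. For $q\in[0,1)$ and $b\ge0$, put

$$\xi_q(t)=\xi(q+(1-q)t)-\xi(q)-(1-q)\xi'(q)t,\qquad T(b,q)=\tfrac12\log(1-q)+\mathcal P(b^2\xi_q).$$

Let $\nu$ range over probability measures with finitely many atoms $(a,x)$, where $a=\pm1$, $|x|<1$, and $x$ has finitely many nonzero coordinates. With $\eta(x)=\int\xi(x\cdot w)\,m_*(dw)$, the definitions above give

$$u(\nu)=\int a\eta(x)\,d\nu,\qquad s(\nu)^2=\iint aa'\xi(x\cdot x')\,d\nu\,d\nu-u(\nu)^2.$$

For $\lambda\in\mathbb R$ and $c,b\ge0$, define

$$J(\lambda,c,b)=\sup_\nu\Big\{\lambda u(\nu)-c\,s(\nu)^2+\int\big[ba\,\mathcal E(x)+T(b,|x|^2)\big]d\nu\Big\}. \tag{3}$$

The objective is concave in $\nu$ and involves no randomness and no dimension.

**Proposition 4.4 (Single-field problem).** For all $\lambda\in\mathbb R$ and $c,b\ge0$, in probability,

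$$J_d(\lambda,c,b):=\sup_m\{\lambda u(m)-c\,s(m)^2+b\,e(m)-\kappa(m)\}\longrightarrow J(\lambda,c,b).$$

In the proof, an atom $(a,x)$ becomes a cloud of neurons with center $x$. The label coordinates of $x$ measure alignment with the teacher. The other coordinates are directions obtained from the noise by taking gradients repeatedly. Around the center, the neurons occupy many nearly orthogonal spin glass states. These contribute $T$ to the fit but cancel on a new graph.

### 4.2 Generalization Error via Gaussian Comparison

In all limiting formulas, $U,Z,Z'$ are independent standard Gaussians, and $Y$ is obtained from $U,Z'$ as in Sec. 2.2. For $u\in\mathbb R$ and $s,e\ge0$, define

$$I(u,s,e)=\sup_{\lambda\in\mathbb R,\ c,b\ge0}\{\lambda u-cs^2+be-J(\lambda,c,b)\}, \tag{4}$$

$$\mathcal L(u,s,e)=\min\big\{\mathbb E\,\ell(uU+sZ+V,\,Y):\ \mathbb EV^2\le e^2/\delta\big\}. \tag{5}$$

The random variable $V$ may depend on $(U,Z,Z')$. By Jensen's inequality, extra randomness does not change the minimum.

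For $\varsigma\in[\frac12,\frac32]$ and a bounded Lipschitz function $\Gamma\ge0$, put $\mathcal U(m)=\varsigma\,\mathrm R(m,\mu_n)+\Gamma(u(m),s(m))$, and

$$\mathcal V_d(\varsigma,\Gamma)=\min_m\Big\{\mathcal U(m)+\frac{\mathrm{KL}(m\|\pi)}\alpha\Big\},\qquad \mathcal V_d^h(\varsigma,\Gamma)=-\frac1{\alpha h}\log\int e^{-\alpha h\,\mathcal U(m_W)}d\pi^{\otimes h}.$$

**Proposition 4.5 (Limit of the objective).** Let Assumptions 4.1–4.3 hold, and let $v(\varsigma,\Gamma)=\inf\{\varsigma\mathcal L+\Gamma+I/\beta\}$. Then

$$\mathcal V_d(\varsigma,\Gamma)\ge v(\varsigma,\Gamma)-o_{\mathbb P}(1),\qquad \mathcal V_d(\varsigma,0)=v(\varsigma,0)+o_{\mathbb P}(1).$$

The same holds for $\mathcal V_d^h$ whenever $h=h(d)\to\infty$.

These two propositions lead to the main result.

**Theorem 4.6 (Exact generalization error).** Let Assumptions 4.1–4.3 hold. The function $\mathcal L+I/\beta$ is convex and has a unique minimizer $(u_*,s_*,e_*)$. Let $\hat m=m^\alpha$, or let $\hat m=m_W$ with $W\sim\mathcal G_h$ and $h\to\infty$ at any rate. Then, in probability,

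$$\mathrm R(\hat m,\mu)\to\mathcal L(u_*,s_*,0),\qquad \mathrm R(\hat m,\mu_n)\to\mathcal L(u_*,s_*,e_*).$$

The expected generalization error $\mathbb E\,\mathrm{gen}(m^\alpha)$ converges to the difference of these limits. In classification, if $(u_*,s_*)\ne0$, the misclassification probability converges to $\mathbb P(\operatorname{sign}(u_*U+s_*Z)\ne Y)$.

**Remark 4.7 (Comparison with Aminian et al., 2024).** For our readout their constant is proportional to $N$, so their bound is of order $N\alpha/n$ and diverges. Theorem 4.6 gives the finite limit, and the test risk itself. Their bound, on the other hand, needs no model for the data.

### 4.3 Odd Activations at High Temperature

**Corollary 4.8 (Finite-dimensional formula).** Consider classification.

(i) The minimizer in Theorem 4.6 is unchanged if the supremum in (4) is restricted to $|\lambda|\le2\beta$, $c\le\beta$ and $b\le2\beta/\sqrt\delta$.

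(ii) Let $\sigma$ be odd and $\gamma_1\neq0$. There is $\varepsilon_0(\xi)>0$ such that, for $|\lambda|,c,b\le\varepsilon_0$,

$$J=\max_{\substack{x\in\mathbb R^r\\|x|^2\le q<1}}\Big\{\lambda\eta(x)-c\big(\xi(q)-\eta(x)^2\big)+b\sqrt{(q-|x|^2)\xi'(q)}+\frac{\log(1-q)+b^2\xi_q(1)}2\Big\}.$$

For $\beta\le\frac12\varepsilon_0\min(1,\sqrt\delta)$, the learning curve is therefore given by a finite-dimensional problem. This covers Tanh with the sum, mean and symmetric normalized filters.

### 4.4 The Threshold between Memorization and Learning

By (2), $\gamma_1=0$ if $\sigma$ is even. It also vanishes for every $\sigma$ if the rows of $G$ have equal norms and its columns sum to zero, as for the Laplacian of a regular graph.

**Corollary 4.9 (Learning threshold).** Consider classification with $\gamma_1=0$. Let $P(b)=\mathcal P(b^2\xi)$ and $\varkappa=\mathbb E[YU]$. Let $b_0,\rho>0$ be the unique solution of

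$$\rho=P'(b_0)/\sqrt\delta,\qquad b_0(1+e^\rho)=\beta/\sqrt\delta.$$

Suppose that, for all $x\in\mathbb R^r$ with $q=|x|^2<1$,

$$\varkappa b_0\sqrt\delta\,|\eta(x)|+\tfrac12\log(1-q)+\mathcal P\Big(t\mapsto b_0^2\big[\xi(q+(1-q)t)-\xi(q)\big]\Big)\le P(b_0). \tag{6}$$

Then $u_*=s_*=0$, the test risk tends to $\log2$, and the training risk tends to $\log(1+e^{-\rho})$. If (6) fails for some $x$, then $u_*>0$ and the limiting misclassification probability is less than $1/2$.

**Remark 4.10 (The range of the $\alpha/n$ law).** For random labels, (6) always holds. If $b_0^2\xi(1)\le1/2$, then $P'(b_0)=b_0\xi(1)$, and so

$$\rho(1+e^\rho)=\xi(1)\lim\alpha/n.$$

The generalization error then depends on $\alpha$ and $n$ only through their ratio, and equals $\xi(1)\alpha/(4n)$ to first order. At low temperature it saturates. As $\beta\to\infty$, we have $\rho\to P'(\infty)/\sqrt\delta$, where $P'(\infty)$ is the ground-state energy of the spin glass.

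**Remark 4.11 (Graph structure beyond degrees and norms).** Take $D$-regular graphs and $G=(\mathbf A+I)/\sqrt{D+1}$. For locally tree-like graphs, (2) gives

$$\gamma_k^2=\sigma_k(1)^2\Big(1+\frac{2^kD+D(D-1)}{(D+1)^k}\Big).$$

For disjoint cliques it gives $\gamma_k^2=(D+1)\sigma_k(1)^2$. At equal size, the two families have the same degrees and the same $\infty$-, Frobenius and spectral filter norms. Yet for even $\sigma$ their values of $\xi(1)$ differ by a factor of at least $(D+1)/3$. By Remark 4.10, so do their generalization errors on random labels, to first order in $\alpha/n$.

### 4.5 Comparison to Previous Works

| Work | Model | Result |
|---|---|---|
| Aminian et al. (2024) | Mean-field GNN | Upper bound |
| Duranthon and Zdeborová (2024) | Single-layer GCN | Replica prediction |
| Erba et al. (2025) | Wide network, quadratic activation | Exact limit |
| Montanari and Urbani (2025) | Gaussian surrogate of a wide network | Non-rigorous dynamics |
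| Theorem 4.6 | Mean-field GCN, any Lipschitz activation | Exact limit |

To our knowledge, Theorem 4.6 is the first rigorous exact learning curve in the proportional regime for an infinitely wide network with a general activation whose hidden layer is trained to equilibrium.

## 5 Conclusions and Future Work

We determined the training and test risks of a mean-field GCN at every temperature and sample ratio. The limits depend on the graphs and the filter only through $\xi$.

The result concerns equilibrium and makes no claim about the time needed to reach it. It uses Gaussian features and growing graphs. Outside Corollaries 4.8 and 4.9, formula (3) remains an infinite-dimensional concave problem. Open directions include graphs of fixed size, message passing units, and the risks attainable in polynomial time.

## A Preliminaries

For a mixture $f$, let $H_f$ be the centered Gaussian field on $\mathbb S^{d-1}$ with covariance $f(w\cdot w')$. The Sudakov–Fernique inequality gives $\mathbb E\sup H_f\le\sqrt{f'(1)d}$, and the supremum has sub-Gaussian fluctuations with variance proxy $f(1)$. For polynomial $f$, the polynomial $H_f/\sqrt d$ is $C$-Lipschitz on the unit ball w.h.p. (Huang and Sellke, 2023, Proposition 2.12). From (1), for mixtures $f$ and $\tilde f$,

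$$0\le\mathcal P(f+\tilde f)-\mathcal P(f)\le\tilde f(1)/2. \tag{7}$$

**Lemma A.1** (Talagrand, 2006; Chen, 2013; see Huang and Sellke, 2023, Theorem 1.1 and Lemma 1.2). Let $f$ be a polynomial mixture.

(i) $d^{-1}\log\int e^{\sqrt dH_f}d\pi_0\to\mathcal P(f)$ in probability.

(ii) The infimum in (1) is attained. A function $\zeta$ attains it if and only if $d\zeta$ is supported on the maximizers over $[0,1)$ of

$$\Upsilon(t)=f(t)-\int_0^t\!\int_0^{t'}\hat\zeta(t'')^{-2}\,dt''dt'.$$

By truncation and (7), part (i) extends to every mixture. For $\zeta\equiv1$ we have $\Upsilon(t)=f(t)+t+\log(1-t)$. Hence, again by truncation,

$$\mathcal P(f)=f(1)/2\quad\text{whenever }f'(0)=0\text{ and }f(1)\le1/2. \tag{8}$$

**Lemma A.2 (Orthogonal states).** Let $f$ be a polynomial mixture with $f'(0)=0$, and let $\varepsilon>0$. W.h.p. there is a probability measure $\tilde m$ on $\mathbb S^{d-1}$ with

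$$\int\frac{H_f}{\sqrt d}\,d\tilde m-\frac{\mathrm{KL}(\tilde m\|\pi_0)}d\ge\mathcal P(f)-\varepsilon,\qquad\iint(w\cdot w')^2\,d\tilde m\,d\tilde m\le\varepsilon.$$

*Proof.* If $f=0$, take $\pi_0$. Otherwise let $t_0$ be the smallest point in the support of the optimal $d\zeta$. If $t_0>0$, then $\Upsilon'$ is convex on $[0,t_0]$ and vanishes at both ends, so $\Upsilon(0)\ge\Upsilon(t_0)$. Thus $0$ maximizes $\Upsilon$.

Let $q$ be the largest maximizer. We apply Theorem 1.5 of Huang and Sellke (2023) with overlaps $0,q$, or their Proposition 2.7 if $q=0$. It gives the following for any fixed $k$ and $\varepsilon'>0$. W.h.p. there are points $x_1,\dots,x_k$ with $|x_i\cdot x_j-q\mathbf 1_{i=j}|\le\varepsilon'$ and

$$\frac1{kd}\log\int_{B_i}e^{\sqrt d\sum_lH_f(w_l)}d\pi_0^{\otimes k}\ge\mathcal P(f)-\varepsilon'.$$

Here $B_i$ consists of the tuples with $|(w_l-x_i)\cdot x_i|\le\varepsilon'$ and $|(w_l-x_i)\cdot(w_{l'}-x_i)|\le\varepsilon'$ for $l\ne l'$.

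Normalize the integrand to a probability measure on $B_i$, and let $\tilde m$ average its $k$ marginals and then average over $i$. Superadditivity and convexity of KL give the first inequality. On $B_i$, the matrix $k^{-1}\sum_lw_lw_l^\top$ is within $C(k^{-1}+\varepsilon')^{1/2}$ of $x_ix_i^\top$ in Frobenius norm. The same quantity bounds $\|k^{-1}\sum_ix_ix_i^\top\|_F$. The double integral equals $\|\int ww^\top d\tilde m\|_F^2$, so it suffices to take $k$ large and $\varepsilon'$ small. ∎

**Lemma A.3** (Thrampoulidis et al., 2015, in the form used by Miolane and Montanari, 2021). Let $(x,x')$ and $p$ range over compact subsets of Euclidean spaces, and let $\psi$ be continuous. Let $\mathbf B,\mathbf Z,g$ have independent standard Gaussian entries, and set

$$O=\min_{x,x'}\max_p\{p^\top\mathbf Bx+\psi(x,x',p)\},\qquad O'=\min_{x,x'}\max_p\{|x|\,\mathbf Z\cdot p-|p|\,g\cdot x+\psi(x,x',p)\}.$$

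Then $\mathbb P(O<t)\le2\mathbb P(O'\le t)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(O>t)\le2\mathbb P(O'\ge t)$.

**Lemma A.4** (Rockafellar and Wets, 1998, Theorems 7.17 and 11.34). Let $f_d,f$ be proper lower semicontinuous convex functions on $\mathbb R^3$. Suppose that the domain of $f$ has nonempty interior and that $f_d\to f$ on a dense set. Then the conjugates epi-converge: $\liminf f_d^*(x_d)\ge f^*(x)$ whenever $x_d\to x$, and $f_d^*(x_d)\to f^*(x)$ for some such sequence.

## B Proofs and Details of Section 4

### B.1 Proof of Proposition 4.4

We may assume that $\xi$ is a polynomial. To see this, truncate it at degree $K$ and renormalize $m_*$. As $K\to\infty$, the changes in $u$ and $s^2$ vanish uniformly in $d$, $m$ and $\nu$. The expected supremum over $m$ of the change in $e(m)$ vanishes uniformly in $d$, by Sudakov–Fernique. The function $\mathcal E$ changes by at most $(\sum_{k>K}k\gamma_k^2)^{1/2}$, and (7) controls the change in $T$.

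Write $H(w)=\sum_k\gamma_k\langle g_k,w^{\otimes k}\rangle$, with independent standard Gaussian tensors $g_k$. Call a finite set $S\subset\mathbb T$ *closed* if it contains $[r]$ and the entries of each of its tuples. For $x\in\mathbb R^S$ with $q=|x|^2<1$, put

$$f_x(t)=\xi_q(t)+(1-q)\,|z(x)_{S^c}|^2\,t.$$

**Lemma B.1 (Tree coordinates).** For closed $S$ there are a $\sigma$-field $\mathcal F$ and an $\mathcal F$-measurable isometry $\iota:\mathbb R^S\to\mathbb R^d$ fixing $\mathbb R^r$, such that $H^0=\mathbb E[H\mid\mathcal F]$ and $H^1=H-H^0$ satisfy the following.

(i) $\sup_{|w|\le1}|H^0(w)/\sqrt d-\mathcal E(\iota^\top w)|\to0$ in probability.

(ii) Given $\mathcal F$, the field $\omega\mapsto H^1(\iota x+\sqrt{1-q}\,\omega)$ on the unit sphere of $(\iota\mathbb R^S)^\perp$ is centered Gaussian. Its covariance is $c_x+f_x(\omega\cdot\omega')$, with $0\le c_x\le\xi(1)$.

*Proof.* Order $S$ with the labels first and each tuple after its entries. For a label $i$, let $\mathbf e_i$ be the coordinate vector. For $\tau=(\tau_1,\dots,\tau_{k-1})$, let $\Pi_\tau$ project onto the orthogonal complement of the earlier vectors. On the range of $\Pi_\tau$, define

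$$M_\tau y=k^{-1/2}\sum_{i=1}^k\mathbf e_{\tau_1}\otimes\cdots\otimes\mathbf e_{\tau_{i-1}}\otimes y\otimes\mathbf e_{\tau_i}\otimes\cdots\otimes\mathbf e_{\tau_{k-1}}.$$

The summands are orthogonal, so $M_\tau$ is an isometry. Its range is orthogonal to that of $M_{\tau'}$ for each earlier $\tau'$ of the same length. Indeed, $y$ is orthogonal to every $\mathbf e_{\tau'_i}$. A nonzero inner product of two summands therefore puts both free slots in the same position, which forces $\tau=\tau'$.

Set $\mathbf y_\tau=M_\tau^*g_k$ and $\mathbf e_\tau=\mathbf y_\tau/|\mathbf y_\tau|$. By induction, given the earlier $\mathbf y$'s, the tensors remain standard Gaussian on the orthogonal complement of the ranges used so far. Hence $\mathbf y_\tau$ is conditionally standard Gaussian on the range of $\Pi_\tau$, and $|\mathbf y_\tau|/\sqrt d\to1$.

Let $\mathcal F$ be generated by all the $\mathbf y_\tau$, and let $\iota x=\sum_\tau x_\tau\mathbf e_\tau$. For $x=\iota^\top w$ we have $\gamma_kM_\tau^*w^{\otimes k}=z(x)_\tau\Pi_\tau w$. Thus $H^0(w)=\sum_\tau z(x)_\tau|\mathbf y_\tau|x_\tau$, which gives (i).

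For $w,w'$ with the same $x$, the conditional covariance is

$$\xi(w\cdot w')-\sum_{\tau\in S\setminus[r]}z(x)_\tau^2\big(|\Pi_\tau\iota x|^2+(1-q)\,\omega\cdot\omega'\big).$$

Since $|z(x)|^2=\xi'(q)$, this gives (ii) with $c_x=\operatorname{Var}(H^1(\iota x)\mid\mathcal F)$. ∎

It follows that, for every continuous $\Lambda$ on $\{\pm1\}\times\{x\in\mathbb R^S:|x|\le1\}$, in probability,

$$\frac1d\log\int e^{d\Lambda(a,\iota^\top w)+b\sqrt d\,aH(w)}d\pi\to\sup_{a,x}\Big\{\Lambda(a,x)+ba\,\mathcal E(x)+\tfrac12\log(1-|x|^2)+\mathcal P(b^2f_x)\Big\}. \tag{9}$$

To prove (9), note that $\iota^\top w$ has density $e^{o(d)}(1-|x|^2)^{(d-|S|-2)/2}$. The region near $|x|=1$ is negligible because $|H|\le C\sqrt d$ w.h.p. On a smaller ball, $d^{-1}$ times the logarithm of the average of $e^{b\sqrt d\,aH}$ over the slice $\{\iota^\top w=x\}$ is w.h.p. Lipschitz in $x$, uniformly in $d$. By Lemmas B.1 and A.1 it converges to $ba\,\mathcal E(x)+\mathcal P(b^2f_x)$ at each $x$, and hence uniformly. Laplace's method gives (9).

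The next two lemmas replace the linear term of $f_x$ by further tree coordinates. Put $\psi(t)=\xi'(q+t)-|z(x)_S|^2$.

**Lemma B.2 (Moving the center).** Let $S$ be closed, $x\in\mathbb R^S$ and $a=\pm1$. Suppose that $0<p<1-q$, $\psi(0)>0$ and $p\psi'(p)\le\psi(p)$. Then there are $y^j\in\ell^2(S^c)$ with $|y^j|^2\uparrow p$ and

$$a\,\mathcal E(x+y^j)\to a\,\mathcal E(x)+\sqrt{p\psi(p)}.$$

This holds for any mixture $\xi$. For polynomial $\xi$, the $y^j$ are finitely supported.

*Proof.* Since $S$ is closed, $z(x+y)_S=z(x)_S$ for $y\in\ell^2(S^c)$. Set

$$y^0=0,\qquad y^{j+1}=a\sqrt{p/\psi(p)}\;z(x+y^j)_{S^c}.$$

Then $y^{i+1}\cdot y^{j+1}=\chi(y^i\cdot y^j)$, where $\chi=p\psi/\psi(p)$. Therefore $|y^j|^2=y^j\cdot y^{j+1}=p_j$, the $j$-th iterate of $\chi$ from $0$.

The function $\chi$ is nondecreasing, convex and analytic, with $\chi(p)=p$ and $\chi'(p)\le1$. A fixed point in $[0,p)$ would make it the identity on an interval, hence everywhere, contradicting $\chi(0)>0$. Thus $p_j\uparrow p$. Finally, $a\,\mathcal E(x+y^j)=a\,\mathcal E(x)+p_j\sqrt{\psi(p)/p}$. ∎

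Write $B(a,x)=ba\,\mathcal E(x)+T(b,|x|^2)$.

**Lemma B.3 (Removing the linear term).** For closed $S$, $x\in\mathbb R^S$ and $a=\pm1$,

$$ba\,\mathcal E(x)+\tfrac12\log(1-q)+\mathcal P(b^2f_x)\le\sup_yB(a,x+y),$$

where $y$ is finitely supported in $S^c$ and $|x+y|<1$.

*Proof.* Put $f=b^2f_x$, so that $f'(t)=b^2(1-q)\psi((1-q)t)$. If $f'(0)=0$, take $y=0$.

Otherwise let $\zeta$ be optimal in (1), let $t_0$ be the smallest point of the support of $d\zeta$, and let $c_0=\hat\zeta(0)=\hat\zeta(t_0)$. Since $\Upsilon'(0)>0$, we have $t_0>0$. Hence $\Upsilon'(t_0)=0$ and $\Upsilon''(t_0)\le0$, which means

$$f'(t_0)=t_0/c_0^2,\qquad t_0f''(t_0)\le f'(t_0).$$

For $p=(1-q)t_0$, the inequality reads $p\psi'(p)\le\psi(p)$.

Substitute $t=t_0+(1-t_0)\tilde t$, and put $\tilde\zeta(\tilde t)=\zeta(t)$. For $\tilde\zeta$ and the mixture $b^2\xi_{q+p}$, the function in Lemma A.1(ii) satisfies $\tilde\Upsilon'(\tilde t)=(1-t_0)\Upsilon'(t)$. So $\tilde\zeta$ is optimal for that mixture. Splitting (1) at $t_0$ gives

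$$\mathcal P(f)=\tfrac12\big(c_0f'(t_0)+t_0/c_0\big)+\tfrac12\log(1-t_0)+\mathcal P(b^2\xi_{q+p}).$$

The first term equals $\sqrt{t_0f'(t_0)}=b\sqrt{p\psi(p)}$. The left side of the lemma is therefore

$$ba\,\mathcal E(x)+b\sqrt{p\psi(p)}+T(b,q+p).$$

Lemma B.2 and the continuity of $T$ finish the proof. ∎

*Proof of Proposition 4.4.* Let $Q(\theta)=\lambda\langle\theta,\theta_*\rangle-c|\theta^\perp|^2$. The objective in (3) is $\mathcal J(\nu)=Q(\theta(\nu))+\int B\,d\nu$, and it is bounded above.

*Lower bound.* Fix $\nu$ and a closed $S$ that supports all its centers. Consider an atom $(a,x)$. By Lemma B.1(ii), the conditional law of $aH^1$ on the slice is that of a sum of three independent fields: a constant of bounded variance, a linear field, and $H_{\xi_q}$. Apply Lemma A.2 to $bH_{\xi_q}$ to obtain $\tilde m$. Since $|\int\omega\,d\tilde m|\le\varepsilon^{1/4}$, the linear field contributes at most $C\varepsilon^{1/4}$ to $e$, w.h.p. Also,

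$$\Big|\int\Phi(\iota x+\sqrt{1-q}\,\omega)\,d\tilde m-\Phi(\iota x)\Big|^2=\iint\big[\xi(q+(1-q)\omega\cdot\omega')-\xi(q)\big]d\tilde m\,d\tilde m\le\xi'(1)\sqrt\varepsilon.$$

Draw $x'$ from the law of $\iota^\top w$ under $\pi_0$, conditioned on $|x'-x|\le\varepsilon$. Independently draw $\omega\sim\tilde m$. Let $m_{a,x}$ be the law of $(a,\ \iota x'+\sqrt{1-|x'|^2}\,\omega)$. The conditioning adds at most $-\frac12\log(1-q)+o(1)$ to $\kappa$. By Lemma B.1(i) and the Lipschitz bound on $H$, w.h.p.,

$$b\,e(m_{a,x})-\kappa(m_{a,x})\ge B(a,x)-o_\varepsilon(1),\qquad|\theta(m_{a,x})-a\Phi(\iota x)|=o_\varepsilon(1).$$

Take $m=\int m_{a,x}\,d\nu$. Convexity of KL gives $J_d\ge\mathcal J(\nu)-o_\varepsilon(1)$ w.h.p. Let $\varepsilon\to0$ and optimize over $\nu$.

*Upper bound.* Choose $\nu$ with $\mathcal J(\nu)\ge J-\varepsilon^2$, and choose $S$ as before. The function

$$\Lambda(a,x)=\langle\nabla Q(\theta(\nu)),a\Phi(x)\rangle$$

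depends on $x$ only through $x_S$. Compare $\nu$ with the Frank–Wolfe step that moves mass $\varepsilon$ to an arbitrary new atom $(a,x)$. The second-order term is at least $-4c\,\xi(1)\varepsilon^2$, and the total gain is at most $\varepsilon^2$. Hence

$$\sup_{a,x}(\Lambda+B)\le\int(\Lambda+B)\,d\nu+C\varepsilon. \tag{10}$$

Here $x$ is not restricted to $\mathbb R^S$. Concavity of $Q$ and the Gibbs variational principle give

$$J_d\le Q(\theta(\nu))-\int\Lambda\,d\nu+\frac1d\log\int e^{d\Lambda(a,\iota^\top w)+b\sqrt d\,aH(w)}d\pi.$$

By (9) and Lemma B.3, the last term is at most $\sup(\Lambda+B)+o_{\mathbb P}(1)$. By (10), $J_d\le J+C\varepsilon+o_{\mathbb P}(1)$. ∎

### B.2 The Limiting Problem

The function $J$ is finite, and convex as a limit of convex functions. It is lower semicontinuous by (3). An atom at $x=0$ shows that $J\ge T(b,0)\ge0$. Since $e(m)\to0$ in probability for deterministic $m$, we also have $J(\lambda,c,b)\ge J(\lambda,c,0)$. So (4), read at $e<0$, gives $I(u,s,e)=I(u,s,0)$. Clearly $I$ is nonincreasing in $s$ and nondecreasing in $e$.

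The function

$$(u,s^2,e)\mapsto\min\{\kappa(m):u(m)=u,\ s(m)^2\le s^2,\ e(m)\ge e\}$$

is proper, convex and lower semicontinuous. Its conjugate at $(\lambda,-c,b)$ is $J_d(\lambda,c,b)$ if $c,b\ge0$, and $+\infty$ otherwise. Every subsequence has a further one along which, almost surely, $\sup|H|/\sqrt d$ is bounded and $J_d\to J$ at all rational points. Along it, Lemma A.4 gives two statements.

**(a)** If $(u,s,e)(m_d)\to(u,s,e)$, then $\liminf\kappa(m_d)\ge I(u,s,e_+)$.

**(b)** If $I(u,s,e)<\infty$, there are $m_d$ with $u(m_d)\to u$, $\limsup s(m_d)\le s$, $\liminf e(m_d)\ge e$ and $\limsup\kappa(m_d)\le I(u,s,e)$.

**Lemma B.4 (Unique minimizer).** The function $\mathcal L+I/\beta$ is convex, has compact sublevel sets, and has a unique minimizer.

*Proof.* The functionals $u,e$ are affine in $m$, while $s,\kappa$ are convex. Mixing two sequences from (b) and applying (a) shows that $I$ is convex in $(u,s,e)$.

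We have $J(0,0,b)=\mathcal P(b^2\xi)\le b^2\xi(1)/2$. Since $|\eta(x)|\le\sqrt{\xi(1)}\,|x|$, we also have $J(\lambda,0,0)\le\lambda^2\xi(1)/2$. Hence

$$I(u,s,e)\ge\frac{\max(u^2,e^2)}{2\xi(1)},\qquad I(0,0,0)=0.$$

The function $\mathcal L$ is continuous, convex and nonincreasing in $e$. It is even in $s$, so it is nondecreasing for $s\ge0$. It tends to infinity with $s$ when $u,e$ stay bounded. This proves convexity, compactness and existence.

At a minimizer, let $\hat Y=uU+sZ+V$ be optimal in (5), and let $\Xi=\partial_{\hat y}\ell(\hat Y,Y)$. By strict convexity of $\ell$, all minimizers share the same $\hat Y$.

We claim that $\Xi\ne0$. This is clear in classification. In regression, $\Xi=0$ would force $e>0$, and thus $I>0$. Multiplying $(u,s,e,V)$ by $1-\varepsilon$ would then lower $I$ by at least $\varepsilon I$ and raise $\mathcal L$ by $O(\varepsilon^2)$, a contradiction.

Consequently $V=-e\,\Xi/(\sqrt\delta\|\Xi\|_2)$, and any two minimizers satisfy

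$$(u-u')U+(s-s')Z=\frac{e-e'}{\sqrt\delta\,\|\Xi\|_2}\,\Xi.$$

In classification, $\Xi$ is bounded and the left side is centered Gaussian. In regression, $\Xi$ is a positive multiple of $(u-a_*)U+sZ-Z'$, while the left side does not involve $Z'$. In both cases the two sides vanish, so the minimizers coincide. ∎

### B.3 The Gaussian Model

In the *Gaussian model*, the functions $\phi(\cdot,\mathbf X_i)$ are replaced by independent copies $\langle g^i,\Phi(\cdot)\rangle$ of $H$, in both the network and the labels.

**Lemma B.5.** The assertions of Proposition 4.5 about $\mathcal V_d$ hold in the Gaussian model.

*Proof.* Dividing by $\varsigma$, we may take $\varsigma=1$. Let $C_0=\mathcal L(0,0,0)+\sup\Gamma+1$. Testing $m=\pi$ shows that $\mathcal V_d<C_0$ w.h.p. So we may minimize over the compact convex set of pairs $(\theta(m),\kappa)$ with $\kappa(m)\le\kappa\le2\beta C_0$.

With $U_i=\langle g^i,\theta_*\rangle$ and $\ell^*$ the convex conjugate of $\ell$,

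$$\mathrm R(m,\mu_n)=\max_p\frac1n\sum_i\big[p_i\big(uU_i+\langle g^i,\theta^\perp\rangle\big)-\ell^*(p_i,Y_i)\big].$$

Restrict $p$ to the domain of $\ell^*$ and to $|p|\le M\sqrt n$, for a large constant $M$. In classification this changes nothing. In regression it changes only risks above $M^2/2$, and they stay above $M^2/2$. So the minimum is unchanged w.h.p.

Condition on $(U_i,Y_i)_{i\le n}$ and apply Lemma A.3 with $x=\theta^\perp$ and $x'=(u,\kappa)$. The lemma extends to this Hilbert space by finite-dimensional projection at fixed $d$, since orthonormal expansions of continuous Gaussian fields converge uniformly almost surely. The auxiliary objective is

$$\mathcal L_n(u,s,\tilde e)+\Gamma(u,s)+\kappa d/\alpha,$$

where $\tilde e=\langle g,\theta^\perp\rangle/\sqrt d=e(m)+o_{\mathbb P}(1)$ uniformly in $m$, and

$$\mathcal L_n(u,s,e)=\max_p\frac1n\Big\{\sum_i\big[p_i(uU_i+sZ_i)-\ell^*(p_i,Y_i)\big]-e\sqrt d\,|p|\Big\}.$$

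This function is nonincreasing in $e$ and is $C$-Lipschitz w.h.p. Only $|u|,s\le\sqrt{\xi(1)}$ occur. For such values, $e>0$ and $M$ large, the minimax theorem and Lagrange duality give, w.h.p.,

$$\mathcal L_n(u,s,e)=\max_{\vartheta\ge0}\Big\{\frac1n\sum_i\inf_{V\in\mathbb R}\big[\ell(uU_i+sZ_i+V,Y_i)+\vartheta V^2\big]-\frac{\vartheta e^2d}n\Big\}.$$

The maximizing $\vartheta$ is bounded w.h.p., and the summands are continuous and monotone in $\vartheta$. By the law of large numbers, the expression converges to the same dual formula for (5). With the Lipschitz bound, $\mathcal L_n\to\mathcal L$ locally uniformly on $e\ge0$.

Pass to a subsequence on which these convergences and (a), (b) hold almost surely. Minimizers of the auxiliary objective have bounded $(u,s,e,\kappa)$. Since $\mathcal L_n(u,s,e)\ge\mathcal L_n(u,s,e_+)$, statement (a) shows that the lower limit of the minimum is at least $v(1,\Gamma)$. For $\Gamma=0$, statement (b) at $(u_*,s_*,e_*)$ and the monotonicity of $\mathcal L$ give the matching upper limit.

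Lemma A.3 transfers the lower bound to $\mathcal V_d$. For $\Gamma=0$ the problem is convex-concave, so it transfers the upper bound too. ∎

### B.4 From Graphs to Gaussian Fields

**Lemma B.6 (Central limit theorem).** Fix $j$. Uniformly over $m_1,\dots,m_j$, the laws of $(U,\Psi(m_1,\mathbf X),\dots,\Psi(m_j,\mathbf X))$ in the graph model and in the Gaussian model are at vanishing bounded-Lipschitz distance. Their moments of each order are uniformly bounded.

*Proof.* Take any sequence of measures, and a subsequence along which the Gaussian covariance matrix converges. Given $\mathbf A$, a fixed linear combination of the coordinates is $N^{-1/2}$ times a sum of $N$ centered variables. They have bounded third moments and a dependency graph of degree at most $D_0^2$. The conditional variance converges to the Gaussian one by Assumption 4.2. Such sums are asymptotically normal (Chen and Shao, 2004). The moment bounds follow from Gaussian concentration. ∎

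Averaging $\ell$ over $Z'$ gives a continuous function of $(U,\Psi)$ with at most quadratic growth. Hence

$$\sup_m\big|\mathrm R(m,\mu)-\mathcal L(u(m),s(m),0)\big|\to0. \tag{11}$$

**Lemma B.7 (Bound on the neuron outputs).** In both models, $M_d^2=\sup_wn^{-1}\sum_i\phi(w,\mathbf X_i)^2$ has bounded expectation.

*Proof.* Condition on the graphs. For a unit vector $p\in\mathbb R^n$, the variable $S_p=\sup_w\sum_ip_i\phi(w,\mathbf X_i)$ is an $L$-Lipschitz function of the features.

Color the nodes with $D_0^2+1$ colors so that the vectors $x_{ij}=G(\mathbf A_i)[j,:]\mathbf F_i$ of each color are independent. By symmetrization and contraction, one color contributes at most

$$2\operatorname{Lip}(\sigma)\,\mathbb E\Big|\sum_{i,j}\epsilon_{ij}\,p_iN_i^{-1/2}x_{ij}\Big|\le C\sqrt d$$

to $\mathbb ES_p$, where the $\epsilon_{ij}$ are independent signs. In the Gaussian model, $S_p$ has the law of $\sup H$.

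Finally, $\sqrt nM_d\le2\max_pS_p$ over a $\frac12$-net of at most $5^n$ points. Gaussian concentration and a union bound give $\mathbb EM_d^2\le C(d+n)/n$. ∎

**Lemma B.8 (Finite width).** In both models, $\mathbb E|\mathcal V_d^h-\mathcal V_d|\le Ch^{-1/4}$ for $h\ge4$.

*Proof.* The functional $\mathcal U(m)$ depends only on the mean $\bar o(m)$ of the vector

$$o(a,w)=\big(a\phi(w,\mathbf X_i)/\sqrt n\big)_{i\le n}\oplus a\Phi(w).$$

Let $K=1+M_d+\sqrt{\xi(1)}+(n^{-1}\sum_iY_i^2)^{1/2}$, so $\mathbb EK^2\le C$. We have $|o|\le K$, and $\mathcal U$ is $CK$-Lipschitz in $\bar o$. The Gibbs variational principle gives

$$\mathcal V_d^h=\min_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}\,\mathcal U(m_W)+\frac{\mathrm{KL}(\mathbb Q\|\pi^{\otimes h})}{\alpha h}\Big\}.$$

Product measures $\mathbb Q$ give $\mathcal V_d^h\le\mathcal V_d+CK^2h^{-1/2}$.

For the converse, take the minimizer $\mathbb Q$, which is exchangeable. Let $j=\lfloor\sqrt h\rfloor$, and let $m'$ be the conditional law of $W_{j+1}$ given $W_1,\dots,W_j$. The chain rule and convexity give

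$$\mathrm{KL}(\mathbb Q\|\pi^{\otimes h})\ge(h-j)\,\mathbb E_{\mathbb Q}\mathrm{KL}(m'\|\pi).$$

Let $o_-$ and $o_+$ average $o$ over the first $j$ and the last $h-j$ neurons. Since $\bar o(m')$ is the conditional expectation of $o_+$, exchangeability gives

$$\mathbb E_{\mathbb Q}|o_+-\bar o(m')|^2\le\mathbb E_{\mathbb Q}|o_+-o_-|^2\le4K^2/j.$$

Also $|\bar o(m_W)-o_+|\le2Kj/h$. As $\mathcal U\ge0$, we obtain $\mathcal V_d^h\ge(1-j/h)\mathcal V_d-CK^2h^{-1/4}$. The bound $\mathcal V_d\le\mathcal U(\pi)\le CK^2$ completes the proof. ∎

*Proof of Proposition 4.5.* Fix $h$, and replace the graph samples by Gaussian ones, one at a time. In any of these hybrid models, let $\mathbb Q_i$ be the law proportional to $e^{-\alpha h\,\mathcal U(m_W)}\pi^{\otimes h}$ with the loss of sample $i$ deleted. Then $-\alpha h\mathcal V_d^h$ is a term independent of sample $i$ plus $\log\Theta_i$, where

$$\Theta_i=\int e^{-c_1\ell(\Psi(m_W,\mathbf X_i),Y_i)}\,d\mathbb Q_i\in(0,1],\qquad c_1=\varsigma\alpha h/n.$$

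The constant $c_1$ is bounded, so Jensen's inequality gives $\mathbb E(\log\Theta_i)^2\le C_h$.

By Lemma B.6, replacing sample $i$ changes each moment $\mathbb E[\Theta_i^j\mid\mathbb Q_i]$ by $o(1)$, uniformly in $\mathbb Q_i$. The function $\log(\cdot\vee\varepsilon)$ is a uniform limit of polynomials on $[0,1]$, and

$$\mathbb E|\log\Theta_i-\log(\Theta_i\vee\varepsilon)|\le C_h/|\log\varepsilon|.$$

So $\mathbb E\log\Theta_i$ changes by $o(1)$, uniformly in $i$. The $n$ replacements change $\mathbb E\mathcal V_d^h$ by $o(n)/(\alpha h)=o(1)$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal V_d^h\le C_hn/(\alpha h)^2\to0$ in both models.

Thus the two values of $\mathcal V_d^h$ differ by $o_{\mathbb P}(1)$ for each fixed $h$. Letting $h\to\infty$ in Lemma B.8 gives the same for $\mathcal V_d$, and Lemma B.5 identifies the limit. Lemma B.8 then covers every sequence $h(d)\to\infty$. ∎

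### B.5 Proof of Theorem 4.6

Lemma B.4 gives convexity and uniqueness.

*Test risk.* Fix $\varepsilon>0$. There is $c_2>0$ such that $\mathcal L+I/\beta\ge v(1,0)+c_2$ whenever $|(u,s)-(u_*,s_*)|\ge\varepsilon$. Choose $\Gamma$ equal to $c_2$ on the $\varepsilon$-ball around $(u_*,s_*)$ and to zero outside the $2\varepsilon$-ball. Then $v(1,\Gamma)\ge v(1,0)+c_2$.

If $(u,s)(m^\alpha)$ lies outside the larger ball, then $\mathcal V_d(1,\Gamma)\le\mathcal V_d(1,0)$. By Proposition 4.5 this has vanishing probability. At finite width, the $\mathcal G_h$-probability of lying outside is at most

$$\int e^{-\alpha h\Gamma}d\mathcal G_h=\exp\big\{-\alpha h\big(\mathcal V_d^h(1,\Gamma)-\mathcal V_d^h(1,0)\big)\big\}\to0.$$

Hence $(u,s)(\hat m)\to(u_*,s_*)$ in probability. The test risk converges by (11), and the misclassification probability by Lemma B.6.

*Training risk.* By Lemma B.4, the minimizer of $\varsigma\mathcal L+I/\beta$ is continuous at $\varsigma=1$. So $v(\cdot,0)$ is differentiable there, with derivative $\mathcal L(u_*,s_*,e_*)$. By definition,

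$$(\varsigma-1)\,\mathrm R(m^\alpha,\mu_n)\ge\mathcal V_d(\varsigma,0)-\mathcal V_d(1,0).$$

By Markov's inequality, the same bound holds for $m_W$ and $\mathcal V_d^h$, up to an error $\varepsilon$, outside a set of $\mathcal G_h$-probability $e^{-\alpha h\varepsilon}$. Apply Proposition 4.5, let $\varepsilon\to0$, and let $\varsigma\to1$ from both sides.

*Expectation.* The test risk is bounded, and $0\le\mathrm R(m^\alpha,\mu_n)\le\mathrm R(\pi,\mu_n)$ is bounded in $L^2$. So the expectations converge. ∎

### B.6 Proofs of the Corollaries

*Proof of Corollary 4.8.* (i) The logistic loss satisfies $|\ell'|\le1$ and $\ell''\le1/4$. Therefore $\mathcal L(u,s,e_+)$ is Lipschitz in $(u,s^2,e)$, with constants $(1,\frac18,\delta^{-1/2})$. For the middle constant, add an independent Gaussian of variance $s'^2-s^2$ to the prediction in (5) and keep $V$.

In these coordinates, restricting (4) replaces $I$ by its infimal convolution with the weighted $\ell^1$ norm with weights $\beta(2,1,2\delta^{-1/2})$. The weights strictly exceed the Lipschitz constants of $\beta\mathcal L$. So the new objective is at most the old one, and wherever they differ it exceeds the old minimum. The minimizers coincide.

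(ii) For odd $\sigma$ we have $a\Phi(x)=\Phi(ax)$ and $a\,\mathcal E(x)=\mathcal E(ax)$, so we may take $a=1$. By continuity we may allow all centers in the open unit ball of $\ell^2(\mathbb T)$. For small $b$, (8) gives $T(b,q)=\frac12[\log(1-q)+b^2\xi_q(1)]$.

The maps $\Phi$ and $z$ are bounded on the unit ball and have bounded first and second derivatives on $|x|\le\frac12$. So the one-atom objective $Q(\Phi(x))+B(1,x)$ differs from $\frac12\log(1-|x|^2)$ by $O(\varepsilon_0)$, uniformly on the unit ball and in $C^2$ on $|x|\le\frac12$. For small $\varepsilon_0$ it is strongly concave on the smaller ball, and its global maximizer is its unique critical point $\bar x$ there.

The same reasoning applies to $\Lambda+B$, where $\Lambda(x)=\langle\nabla Q(\Phi(\bar x)),\Phi(x)\rangle$. Since $\bar x$ is critical for this function too, it is the global maximizer. Concavity of $Q$ then gives, for every $\nu$,

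$$\mathcal J(\nu)\le Q(\Phi(\bar x))-\Lambda(\bar x)+\int(\Lambda+B)\,d\nu\le Q(\Phi(\bar x))+B(1,\bar x).$$

Thus one atom suffices.

For a center with label part $x\in\mathbb R^r$ and squared norm $q$, Cauchy–Schwarz gives $\mathcal E\le\sqrt{(q-|x|^2)\xi'(q)}$. This proves the upper bound on $J$. The stated maximum is attained at $q=O(\varepsilon_0)$, where $q\xi''(q)\le\xi'(q)$ because $\gamma_1\ne0$. Lemma B.2, with $S=[r]$ and $p=q-|x|^2$, gives the matching lower bound. The case $p=0$ is immediate. ∎

*Proof of Corollary 4.9.* The function $P$ is convex by Lemma A.1(i), and $P(b)-b^2\xi(1)/2$ is concave by (1). Hence $P$ is continuously differentiable. By (8), $P'(0)=0$ and $P'(b)>0$ for $b>0$. So $b(1+e^{P'(b)/\sqrt\delta})$ increases from $0$ to $\infty$, and $b_0$ is well defined. Put $e_0=P'(b_0)$.

Since $\gamma_1=0$, we have $J(\lambda,c,b)\ge T(b,0)=P(b)=J(0,0,b)$. Therefore

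$$I(u,s,e)\ge I(0,0,e)=\sup_{b\ge0}\{be-P(b)\}. \tag{12}$$

Taking $V=eY/\sqrt\delta$ in (5) bounds the convex function $\mathcal L$ above by a smooth one. By Jensen's inequality, the two agree at $u=s=0$, where they equal $\log(1+\exp(-e/\sqrt\delta))$. Hence $\mathcal L$ is differentiable there for $e>0$, with gradient

$$-\frac{(\varkappa,\,0,\,\delta^{-1/2})}{1+\exp(e/\sqrt\delta)}.$$

In particular, $-\beta\nabla\mathcal L(0,0,e_0)=(\lambda_0,0,b_0)$, where $\lambda_0=\varkappa b_0\sqrt\delta$.

By convexity, $(0,0,e_0)$ is the minimizer if and only if $I(u,s,e)\ge\lambda_0u+b_0e-P(b_0)$ everywhere. By Fenchel duality, this is equivalent to $J(\lambda_0,0,b_0)\le P(b_0)$. Equation (9) with $S=[r]$, together with truncation, identifies $J(\lambda_0,0,b_0)$ with the supremum of the left side of (6). This proves the first claim. It also shows that (6) holds when $\varkappa=0$.

For $u\le0$, the gradient above gives $\mathcal L(u,s,e)\ge\mathcal L(0,0,e)$. With (12) and the definition of $b_0$, this shows that $(0,0,e_0)$ is always optimal on $\{u\le0\}$. If (6) fails, we must therefore have $u_*>0$ and $a_*>0$. Then $u_*U+s_*Z$ and $a_*U+Z'$ are positively correlated Gaussians, so their signs differ with probability less than $1/2$. ∎
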